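# Error-bars of every order for a belief net response

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the CPtable rows of a belief net are independent Dirichlet vectors, the response to a query is random. Van Allen, Singh, Greiner and Hooper gave a Gaussian limit for this response and computed its variance at the cost of inference. We replace that limit by a finite-sample expansion of every order. The approximation of order $k$ has total variation error at most $(C\sqrt k\,\varepsilon)^{k+1}$. Here $C$ is an absolute constant, and $\varepsilon$ is an explicit quantity, of order $m^{-1/2}$ when the counts grow in proportion to a sample size $m$. The bound involves neither the number of nodes nor the number of parameters. It is optimal, up to the value of $C$, for approximations of this form, and the best choice of $k$ gives error $\exp(-c/\varepsilon^2)$.

For fixed $k$, domain size and induced width, the approximation is computed in time linear in the number of nodes. In particular, error $O(\varepsilon^2)$ has the same asymptotic cost as inference. We also obtain the posterior mean and variance to every order, bound the relative error of Gaussian tail probabilities on the optimal range, and determine when a Beta model is more accurate than a Normal one.

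*Keywords:* Bayesian belief network; Credible interval; Edgeworth expansion; Moderate deviations; Bucket elimination

## 1. Introduction

A belief net whose parameters were learned from data gives uncertain answers. The posterior over the parameters $\Theta$ induces a distribution for each response $q(\Theta)=\mathrm P(\mathbf H=\mathbf h\mid \mathbf E=\mathbf e,\Theta)$, and an error-bar is an interval that carries a stated share of that distribution.

The main theorem of Van Allen, Singh, Greiner and Hooper [24, Theorem 2] concerns a fixed network with fixed posterior means $\hat\Theta$. It says that $(q(\Theta)-q(\hat\Theta))/\tilde\sigma$ tends to a standard Normal variable as the effective sample sizes grow, where $\tilde\sigma^2$ is the Delta-method variance. Their experiments show that the Normal model often fits poorly and that a Beta model usually fits better. Later work improved the estimates of the first two moments [11] and computed exact variances of unconditional queries [19]. Two moments, however, do not determine the probability of an interval.

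We approximate the whole distribution. Our procedure receives

- a belief net of any size and structure,
- independent Dirichlet distributions for its uncertain rows,
- a query, and
- an order $k\ge1$,

and returns a Gaussian density multiplied by a polynomial of degree at most $3k$. The table summarizes its guarantees for $n$ nodes, at most $d$ values per node, and induced width $w^*$.

| Approximation | Total variation error | Arithmetic operations |
|---|---|---|
| Normal model [24] | limit theorem for a fixed network | $O(n\,d^{w^*+1})$ |
| Order 1 | $O(\varepsilon^2)$ | $O(n\,d^{w^*+1})$ |
| Order $k$ | $(C\sqrt k\,\varepsilon)^{k+1}$ | $O(k^{O(1)}\,n\,d^{k(w^*+1)})$ |

For one fixed network, the existence of an Edgeworth expansion belongs to classical theory [2,13]. What is new here is a sharp remainder that holds for all networks at once, even those with far more parameters than observations, together with an algorithm that attains it.

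Section 2 fixes notation. Section 3 states the main theorem and uses it to compare the Normal and Beta models. Section 4 gives the algorithm, and Section 5 gives examples and lower bounds. Section 6 discusses earlier work. Appendix A develops the estimates we need, and Appendix B proves the results stated in the text.

## 2. Preliminaries

### 2.1. Belief nets

The discrete variables $X_1,\dots,X_n$ are listed in topological order. A *row* $r$ consists of a node and an assignment $\mathbf f$ to its parents. Its entries give the conditional distribution of that node. A row may be fixed, in which case it may contain zeros, or it may be random.

We index the entries of the random rows by $j$, and write $j\in r$ when entry $j$ lies in row $r$. For a row with distribution $\mathrm{Dir}(\alpha_j:j\in r)$, put
$$m_r=\sum_{j\in r}\alpha_j,\qquad \hat\Theta_j=\alpha_j/m_r .$$
The joint distribution defined by $\Theta$ is $\mathrm P_\Theta$, and $\hat{\mathrm P}=\mathrm P_{\hat\Theta}$. Probability over $\Theta$ is written $\Pr$.

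The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. The standard Normal density and distribution function are $\varphi$ and $\Phi$. The monic Hermite polynomials $\mathrm{He}_i$ are orthogonal under $\varphi$, with $\int\mathrm{He}_i^2\varphi=i!$.

### 2.2. The standardized response

Let $A=\{\mathbf H=\mathbf h,\mathbf E=\mathbf e\}$ and $B=\{\mathbf H\ne\mathbf h,\mathbf E=\mathbf e\}$. Write $\hat q=q(\hat\Theta)$ and $q_j=\partial q/\partial\Theta_j$, evaluated at $\hat\Theta$. The approximate variance of [24] is
$$\tilde\sigma^2=\sum_r\frac1{1+m_r}\Big[\sum_{j\in r}q_j^2\hat\Theta_j-\Big(\sum_{j\in r}q_j\hat\Theta_j\Big)^2\Big].$$
The standardized response and its linear part are
$$W=\frac{q(\Theta)-\hat q}{\tilde\sigma},\qquad L=\frac1{\tilde\sigma}\sum_jq_j(\Theta_j-\hat\Theta_j).$$
Thus $\mathrm EL=0$ and $\mathrm EL^2=1$. Put
$$s=\frac{\tilde\sigma}{\hat q(1-\hat q)},\qquad U=\frac{\mathrm P_\Theta(A)}{\hat{\mathrm P}(A)},\qquad V=\frac{\mathrm P_\Theta(B)}{\hat{\mathrm P}(B)},\qquad D=\frac{\mathrm P_\Theta(\mathbf e)}{\hat{\mathrm P}(\mathbf e)}=\hat qU+(1-\hat q)V .$$
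With $Y=(U-V)/s$, $N=Y-L$ and $\Delta=D-1$, we have the identity
$$W=\frac YD=\frac{L+N}{1+\Delta}.\tag{1}$$

The variables $U,V,Y$ are affine in each row separately, and $L$ is also the linear part of $Y$. So $\mathrm EU=\mathrm EV=1$, and $N$ is a sum of products of two or more centered factors from distinct rows. In particular, $N$ is orthogonal to every function of a single row.

## 3. The posterior distribution of a response

**Definition 1.** A network and query are *admissible* if

1. the rows are independent, and each is either Dirichlet or fixed;
2. $\hat{\mathrm P}(A)$, $\hat{\mathrm P}(B)$ and $\tilde\sigma$ are positive.

Their *accuracy parameter* is
$$\varepsilon=\frac{\Lambda}{\alpha s},\qquad\text{where}\quad \alpha=\min_j\alpha_j,\quad \Lambda=1+\log\frac1{\min\{\hat{\mathrm P}(A),\hat{\mathrm P}(B)\}}.\tag{2}$$

Barren nodes do not affect the response and can be deleted before $\alpha$ is computed.

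To define the approximation, insert a formal variable $z$ in Eq. (1):
$$W_z=\frac{L+zN}{1+z\Delta}.$$
For a polynomial $f$, expand $f(W_z)=\sum_{i\ge0}f_iz^i$ and set $[f]_k=\mathrm E[f_0+\dots+f_k]$. This is the expectation of a polynomial in $\Theta$, and Section 4 computes it exactly. The *approximation of order $k$* is
$$\psi_k(w)=\varphi(w)\sum_{i=0}^{3k}\frac{[\mathrm{He}_i]_k}{i!}\,\mathrm{He}_i(w).\tag{3}$$
It has integral 1, although it can take negative values.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following hold for every admissible network and query.*

*(a) If $k\ge1$ and $C\sqrt k\,\varepsilon\le1$, then for every Borel set $S$,*
$$\Big|\Pr(W\in S)-\int_S\psi_k\Big|\le (C\sqrt k\,\varepsilon)^{k+1}.$$

*(b) Under the same condition, for $i=1,2$,*
$$\Big|\mathrm E\big[(q(\Theta)-\hat q)^i\big]-\tilde\sigma^i[w^i]_k\Big|\le\tilde\sigma^i(C\sqrt k\,\varepsilon)^{k+1}+Ce^{-c/\varepsilon^2}.$$

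*(c) If $\varepsilon\le c$ and $0\le x\le c/\varepsilon$, then*
$$\Big|\log\frac{\Pr(W>x)}{1-\Phi(x)}\Big|\le C\varepsilon(1+x^3),$$
*and the same holds for $-W$.*

Part (a) gives error-bars. Let $x_-$ and $x_+$ be the first points at which $\int_{-\infty}^x\psi_k$ equals $\delta/2$ and $1-\delta/2$. Then the posterior probability of $[\hat q+\tilde\sigma x_-,\ \hat q+\tilde\sigma x_+]$ is within $(C\sqrt k\,\varepsilon)^{k+1}$ of $1-\delta$. For small $\varepsilon$, the choice $k=\lfloor(eC\varepsilon)^{-2}\rfloor$ makes this error at most $\exp(-(eC\varepsilon)^{-2})$.

Part (c) is useful when $\delta$ is very small. It shows that Gaussian tail probabilities have vanishing *relative* error throughout the range $x=o(\varepsilon^{-1/3})$.

In a fixed admissible network with all $\alpha_j$ proportional to $m$, the parameter $\varepsilon$ has order $m^{-1/2}$. For a single query variable, it can be bounded independently of the size of the network.

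**Observation 3.** *Suppose there is one query variable, which is not an evidence variable. Suppose its table has $\kappa$ rows, all random and all with $m_r\le m$, where $m\ge1$. If $\hat{\mathrm P}(A),\hat{\mathrm P}(B)>0$ and $\alpha\ge bm$ for some $b>0$, then $\tilde\sigma>0$ and*
$$\varepsilon\le \frac{\Lambda}{b^2}\sqrt{\frac\kappa m}.$$

With $b$ and $\kappa$ fixed, Theorem 2 therefore covers arbitrarily large networks, and events $A,B$ with probability as small as $\exp(-o(\sqrt m))$.

Theorem 2 also corrects two points in the statement of [24, Theorem 2]. First, the identity $\mathrm E[q(\Theta)]=\hat q$ can fail when there is evidence, as was noted in [11]. Part (b) gives the correction to every order. Second, $\min_r m_r\to\infty$ does not imply normality if the rows grow at very different rates; see Section 5.3. The condition $\varepsilon\to0$ does imply it.

The proof conditions on all but one direction of the parameter space. Along that direction the posterior is log-concave, and the response is holomorphic on a disc of radius about $1/\varepsilon$, however large the network is. We expand this one-dimensional distribution and then average.

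### 3.1. The Beta approximation

For $k=1$, the coefficients $\gamma_i=[\mathrm{He}_i]_1$ are
$$\gamma_1=-\mathrm E[L\Delta],\qquad\gamma_2=-2\,\mathrm E[L^2\Delta],\qquad\gamma_3=\mathrm E[L^3]+3\,\mathrm E[(L^2-1)(N-L\Delta)].\tag{4}$$
They determine the leading error of both models studied in [24]. Put
$$\mathcal E(t)=\frac12\int\Big|\gamma_1\mathrm{He}_1+\frac{\gamma_2}2\mathrm{He}_2+\frac t6\mathrm{He}_3\Big|\,\varphi,\qquad\lambda=1+\log\frac1{\min\{\hat q,1-\hat q\}}.$$

**Corollary 4.** *Suppose $\lambda\varepsilon\le c$. The total variation distances from the law of $q(\Theta)$ to the Normal and Beta laws with mean $\hat q$ and variance $\tilde\sigma^2$ are, respectively,*
$$\mathcal E(\gamma_3)+O(\varepsilon^2)\qquad\text{and}\qquad\mathcal E\big(\gamma_3-2(1-2\hat q)s\big)+O(\lambda^2\varepsilon^2).$$
*The implied constants are absolute.*

The Beta model thus supplies the skewness $2(1-2\hat q)s$, whether or not the response has that skewness. This can reduce the leading error or increase it, as Section 5.2 shows. The approximation $\psi_1$ always removes it.

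## 4. Computing the expansion

Let $f$ have degree at most $3k$. Then $[f]_k$ is a linear combination of moments $\mathrm E[L^aN^b\Delta^{b'}]$ with $a+b\le3k$ and $b+b'\le k$. Since
$$N=\frac{U-D}{(1-\hat q)s}-L\qquad\text{and}\qquad \Delta=D-1,$$
it is enough to find
$$\mathrm E[L^aU^bD^{b'}]\qquad(a\le3k,\ b+b'\le k).\tag{5}$$

Each factor $U$ or $D$ calls for one copy of the network, as in the doubling method of [11]. Powers of $L$ call for no further copies, because $e^{uL}$ factors over the rows. We work with power series in $u$ modulo $u^{3k+1}$.

**Step A.** Compute $\hat{\mathrm P}(A)$, $\hat{\mathrm P}(\mathbf e)$ and all the $q_j$ by the algorithm of [24, Section 4]. Write $L=\sum_rL_r$, where
$$L_r=\sum_{j\in r}g_j\Theta_j,\qquad g_j=\frac1{\tilde\sigma}\Big(q_j-\sum_{j'\in r}q_{j'}\hat\Theta_{j'}\Big).$$
For fixed rows, put $L_r=0$.

**Step B.** For each pair $(b,b')$, replace each variable by a tuple of $b+b'$ copies. An assignment to a tuple and its parent tuples selects one CPtable entry per copy. Let $\Theta^{(r)}$ be the product of the selected entries that lie in row $r$, counted with multiplicity. Give the assignment the value
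$$\prod_{r\text{ of this node}}\frac{\mathrm E[e^{uL_r}\Theta^{(r)}]}{\mathrm E[e^{uL_r}]}.\tag{6}$$

**Step C.** Fix $(\mathbf h,\mathbf e)$ in the first $b$ copies and $\mathbf e$ in the others. Sum the product of the tables by bucket elimination [9]. Multiply the result by $\hat{\mathrm P}(A)^{-b}\hat{\mathrm P}(\mathbf e)^{-b'}\prod_r\mathrm E[e^{uL_r}]$, and return the coefficients of $u^a/a!$.

**Theorem 5.** *Steps A–C compute the moments (5). Given an elimination ordering of induced width $w^*$, all the coefficients in Theorem 2 can be found with $O(k^{O(1)}n\,d^{k(w^*+1)})$ arithmetic operations and one square root.*

## 5. Examples and lower bounds

### 5.1. Sharpness

The *product network* consists of $n$ independent binary variables, each with a $\mathrm{Be}(\alpha,\alpha)$ parameter. The query asks for the probability that all of them equal 1. With $\tau^2=n/(2\alpha+1)$,
$$\hat q=2^{-n},\qquad s=\frac\tau{1-\hat q},\qquad\Lambda=1+n\log2,\qquad W=\frac{\prod_i(2\Theta_i)-1}\tau.\tag{7}$$

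**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For every $k\ge1$, there are product networks, with $\varepsilon$ arbitrarily small and $\Lambda$ arbitrarily large, in which every polynomial $\Pi$ of degree at most $3k$ satisfies*
$$\sup_S\Big|\Pr(W\in S)-\int_S\varphi\Pi\Big|\ge(c\sqrt k\,\varepsilon)^{k+1}.$$
*Moreover, for each $u>0$ there is a sequence of product networks with $\varepsilon\to0$ along which $\Pr(W>x)/(1-\Phi(x))$, at $x=u\varepsilon^{-1/3}$, has a limit greater than 1.*

So the exponent $k+1$, the factor $\sqrt k$, the factor $\Lambda$ in Eq. (2), and the range $x=o(\varepsilon^{-1/3})$ are all of the right order.

### 5.2. Normal versus Beta

In the product network $\Delta=0$, and Eq. (4) gives $\gamma_1=\gamma_2=0$ and $\gamma_3=3\tau(1-1/n)$. Fix $n\ge2$ and let $\alpha\to\infty$. By Corollary 4, the ratio of the Beta error to the Normal error tends to
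$$\Big|1-\frac{2(1-2\hat q)}{3(1-\hat q)(1-1/n)}\Big|.$$
This equals $1/9$ for $n=2$ and approaches $1/3$ for large $n$.

Now take $n=2$ and fix the second parameter at $1/2$. Then $\hat q=1/4$ and $\gamma_1=\gamma_2=\gamma_3=0$. The Normal error is $O(1/\alpha)$, while the Beta error has order $\alpha^{-1/2}$.

### 5.3. Unequal sample sizes

Let $X_1,X_2$ be binary roots with $\mathrm{Be}(m/2,m/2)$ parameters $\Theta_1,\Theta_2$. Let $H$ be their common binary child. Each row of $H$ has effective sample size $m^3$. The mean of its entry for $H=1$ is $3/4$ if $X_1=X_2$, and $1/4$ otherwise. For the query $\mathrm P(H=1)$,
$$q(\Theta)-\hat q=(\Theta_1-\tfrac12)(\Theta_2-\tfrac12)+O_p(m^{-3/2}).$$
The first term has order $1/m$, but $\tilde\sigma$ has order $m^{-3/2}$. Hence $|W|\to\infty$ in probability, although every $m_r\to\infty$ and the means stay fixed. Here $\varepsilon$ has order $\sqrt m$.

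## 6. Related work

The closest earlier work is [24] and its sequel by Hooper, Abbasi-Yadkori, Greiner and Hoehn [11]. For a fixed network with counts proportional to $m$, the sequel uses a doubled network. It states error $O(m^{-3/2})$ for the mean and relative error $O(m^{-1})$ for the variance. Theorem 2(b) reaches that accuracy for the mean without doubling. At the cost of doubling, it gives $O(m^{-2})$ and $O(m^{-3/2})$, respectively, and each further copy gains another factor $m^{-1/2}$. The idea of copying the network is theirs.

Kleiter [16] used Beta approximations for responses, and Hooper [10] gave conditions under which a response is exactly Beta distributed. Cerutti et al. [6] propagate approximate means and covariances through circuits. Nakamura, Nishino and Yasuda [19] compute the variance of a marginal probability in polynomial time when the treewidth is bounded.

In fixed dimension, expansions for smooth statistics and for posteriors are classical [2,13]. In growing dimension, Katsevich [14] analyzes a skew-corrected Laplace approximation, including for Dirichlet posteriors. Katsevich and Katsevich [15] reach arbitrary order when the dimension is small compared with the sample size. Those results approximate the full posterior. We approximate one response, and need no bound on the dimension. Rosa [23] gives non-asymptotic Gaussian approximations for posterior functionals by Stein's method.

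Mansanarez, Poly and Swan [18] and Mansanarez [17] prove total variation expansions of every order, with Hermite coefficients, for polynomials of Gaussian variables. Their constants depend on the degree of the polynomial. A response is a ratio of polynomials in Dirichlet variables, and their degrees grow with $n$.

Several of our tools adapt known ideas. Lemma 7 is a two-level concentration inequality of the kind studied in [1,3]. Parts (a) and (b) of Lemma 8 are belief net versions of the level-1 and level-2 inequalities for Boolean functions [20], and the entropy argument for (a) follows [12]. The use of Hessian bounds in Lemma 9 is in the spirit of second-order Poincaré inequalities [7]. Conditioning on parallel lines is the stratification method [8]. Moving along the influence function is standard in semiparametric Bernstein–von Mises theory [5].

## 7. Conclusion

*Further extensions.* We have not evaluated the absolute constants or run experiments, so Theorem 2 does not yet certify a numerical interval for a particular small sample. Like [24, Theorem 2], it requires all the relevant Dirichlet parameters to be large. It would be useful to weight each $\alpha_j$ by its influence on the query. Posteriors arising from incomplete data have dependent rows and are not covered.

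*Contributions.* We extended the Gaussian limit for a belief net response to a finite-sample expansion of every order, with a sharp remainder that is independent of network size. Bucket elimination computes the expansion, and the first correction has the same asymptotic cost as inference. The same analysis corrects the posterior mean, controls the tails, and gives the leading errors of the Normal and Beta models.

## Appendix A. Estimates independent of network size

We write $|\cdot|$ for the Euclidean norm of a vector or the Hilbert–Schmidt norm of a matrix, and $\|F\|_p=(\mathrm E|F|^p)^{1/p}$.

Take independent $G_j\sim\mathrm{Gamma}(\alpha_j,1)$, put $y_j=\log G_j$, and realize the random rows as
$$\Theta_j=e^{y_j}\Big/\sum_{j'\in r}e^{y_{j'}}\qquad(j\in r).$$
The row totals $\sum_{j\in r}G_j$ are independent of $\Theta$. From here on, gradients are taken with respect to $y$, and $\mathrm P_y$ denotes the corresponding joint distribution.

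We use four standard facts, for $p\ge2$.

- **(F1)** Real martingale differences satisfy $\|\sum_i d_i\|_p^2\le(p-1)\sum_i\|d_i\|_p^2$ [22].
- **(F2)** A $C^1$ vector-valued function of a standard Gaussian vector satisfies $\|F-\mathrm EF\|_p\le C\sqrt p\,\|\nabla F\|_p$ [21].
- **(F3)** A locally Lipschitz function of independent Laplace variables, with density $e^{-|x|}/2$, satisfies $\operatorname{Var}F\le4\,\mathrm E|\nabla F|^2$ [3].
- **(F4)** Bernstein's inequality [4, Chapter 2] gives $\|\sum_j b_j(G_j-\alpha_j)\|_p\le C(p\sum_j\alpha_jb_j^2)^{1/2}+Cp\max_j|b_j|$. If $p\le\alpha$, the first term dominates the second.

**Lemma 7.** *Let $2\le p\le\alpha$, and let $F(y)$ be smooth and vector-valued, with $F,\nabla F\in L^p$. Then*
$$\|F-\mathrm EF\|_p\le C\sqrt{p/\alpha}\,\|\nabla F\|_p .$$

**Proof.** We first represent each $y_j$ as a $C$-Lipschitz function of $\xi=Z/\sqrt\alpha+Z'/\alpha$, where $Z$ is standard Normal and $Z'$ is an independent Laplace variable.

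Let $I_\xi(u)$ and $I_j(u)$ be the densities of $\xi$ and $y_j$ at their $u$-quantiles. The increasing map that carries the first law to the second has derivative $I_\xi/I_j$. Put $\bar u=\min\{u,1-u\}$ and $\ell=\log(1/\bar u)$. It suffices to prove
$$I_\xi(u)\le C\bar u\min\{\sqrt{\alpha\ell},\alpha\},\qquad I_j(u)\ge c\bar u\min\{\sqrt{\alpha\ell},\alpha\}.\tag{A.1}$$

The density $f$ of $\xi$ satisfies $|f'|\le\alpha f$, so $I_\xi(u)\le\alpha\bar u$. Next, condition on $Z'$ and apply Jensen's inequality to the concave function $\varphi\circ\Phi^{-1}$. This gives $I_\xi(u)\le\sqrt\alpha\,\varphi(\Phi^{-1}(u))\le C\bar u\sqrt{\alpha\ell}$, which proves the first bound.

By Chernoff's bound, each tail of $y_j-\log\alpha_j$ at $t>0$ is at most $\exp(-\alpha\min\{t^2,t\}/3)$. So the $u$-quantile lies within $C(\sqrt{\ell/\alpha}+\ell/\alpha)$ of the median. The density of $y_j$ is log-concave, so its hazard rate is increasing. For $u\ge3/4$, integrating the hazard rate from the median to the $u$-quantile gives
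$$\ell/2\le\ell-\log2\le C\big(\sqrt{\ell/\alpha}+\ell/\alpha\big)\,I_j(u)/\bar u .$$
The case $u\le1/4$ is symmetric. Between these values, unimodality gives $I_j(u)\ge\min\{I_j(1/4),I_j(3/4)\}$. This proves (A.1).

For a centered function $F$ of Laplace variables, apply (F3) to $|F|^{p/2}$ and to the components of $F$. The Cauchy–Schwarz and Hölder inequalities give
$$\mathrm E|F|^p\le\mathrm E|F|^2\,\mathrm E|F|^{p-2}+p^2\,\mathrm E\big[|F|^{p-2}|\nabla F|^2\big]\le(4+p^2)\|F\|_p^{p-2}\|\nabla F\|_p^2 .$$
Hence $\|F\|_p\le Cp\|\nabla F\|_p$.

Finally, regard the given $F$ as a function of the pairs $(Z_j,Z_j')$, and write
$$F-\mathrm EF=(F-\mathrm E_ZF)+\mathrm E_Z[F-\mathrm E_{Z'}F].$$
By (F2) and the preceding bound, the $L^p$ norm is at most $C(\sqrt{p/\alpha}+p/\alpha)\|\nabla F\|_p$. Since $p\le\alpha$, the lemma follows. □

**Lemma 8.** *Fix a real vector $y$ and any event $A$ with $\mathrm P_y(A)>0$. Put $\ell=1+\log(1/\mathrm P_y(A))$. Then:*

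*(a) $|\nabla\log\mathrm P_y(A)|^2\le2\ell$.*

*(b) $|\nabla^2\mathrm P_y(A)|\le C\ell\,\mathrm P_y(A)$.*

*(c) On the complex ball $|\zeta|\le c/\sqrt\ell$, the function $\mathrm P_{y+\zeta}(A)$ is holomorphic and has modulus at most $C\,\mathrm P_y(A)$.*

**Proof.** In this proof $y$ is fixed, and expectations refer to $X\sim\mathrm P_y$.

(a) The block of the gradient that belongs to row $r=(X_i,\mathbf f)$ is
$$\mathrm P_y(\mathbf f\mid A)\,\big(\mathrm P_y(X_i=\cdot\mid\mathbf f,A)-\Theta_r\big).\tag{A.2}$$
By Pinsker's inequality, its squared norm is at most
$$2\,\mathrm P_y(\mathbf f\mid A)\,\mathrm{KL}\big(\mathrm P_y(X_i=\cdot\mid\mathbf f,A)\,\big\|\,\Theta_r\big).$$
By convexity, conditioning on all of $X_1,\dots,X_{i-1}$ can only increase the average divergence. The chain rule then bounds the sum over all rows by $2\,\mathrm{KL}(\mathrm P_y(\cdot\mid A)\,\|\,\mathrm P_y)=2\log(1/\mathrm P_y(A))$.

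For (b) and (c), take $p=2\ell$. Hölder's inequality gives
$$|\mathrm E[1_AF]|\le\mathrm P_y(A)^{1-1/p}\|F\|_p\le\sqrt e\,\mathrm P_y(A)\|F\|_p .\tag{A.3}$$

(b) Let $S_i$ be the gradient of the logarithm of the entry that $X$ selects at node $i$. If the selected row $r$ is random, $S_i$ is the unit vector of the selected entry minus $\Theta_r$. Otherwise $S_i=0$. The $S_i$ are martingale differences, they occupy disjoint blocks of coordinates, and $|S_i|^2\le2$. Differentiating twice,
$$\nabla^2\mathrm P_y(A)=\mathrm E\Big[1_A\Big(\sum_{i,i'}S_iS_{i'}^T-\sum_i\mathrm E[S_iS_i^T\mid X_{<i}]\Big)\Big].$$

Let $K$ be a symmetric matrix with $|K|=1$ and blocks $K_{ii'}$. Its inner product with the Hessian is $\mathrm E[1_A(F_1+2F_2)]$, where
$$F_1=\sum_i\big(S_i^TK_{ii}S_i-\mathrm E[S_i^TK_{ii}S_i\mid X_{<i}]\big),\qquad F_2=\sum_iS_i^T\sum_{i'<i}K_{ii'}S_{i'} .$$
Both are sums of martingale differences. By (F1), $\|F_1\|_p^2\le16p\sum_i|K_{ii}|^2\le16p$. For $F_2$, apply (F1) to the outer sum. Then use Minkowski's inequality in $L^{p/2}$, and apply (F1) to each coordinate of the inner sum:
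$$\|F_2\|_p^2\le2p\sum_i\Big\|\sum_{i'<i}K_{ii'}S_{i'}\Big\|_p^2\le4p^2\sum_i\sum_{i'<i}|K_{ii'}|^2\le4p^2 .$$
Now use (A.3) and take the supremum over $K$.

(c) We have $\mathrm P_{y+\zeta}(A)=\mathrm E[1_A\prod_i(1+d_i)]$. Here $d_i=0$ if node $i$ selects a fixed row, and
$$1+d_i=e^{\zeta_j}\Big/\sum_{j'\in r}\Theta_{j'}e^{\zeta_{j'}}$$
if it selects the random entry $j\in r$. For $|\zeta|\le c$ the denominators are within $1/2$ of 1, which gives holomorphy. Also $\mathrm E[d_i\mid X_{<i}]=0$ and $|d_i|\le C|\zeta^{(i)}|$, where $\zeta^{(i)}$ is the block of node $i$.

Since $|1+d_i|^p\le\exp(p\operatorname{Re}d_i+p|d_i|^2/2)$, Hoeffding's lemma gives
$$\mathrm E\big[|1+d_i|^p\mid X_{<i}\big]\le\exp(Cp^2|\zeta^{(i)}|^2).$$
Thus $\|\prod_i(1+d_i)\|_p\le\exp(Cp|\zeta|^2)\le C$, and (A.3) completes the proof. □

We now choose the direction of the lines on which we will condition. Let $a$ be the gradient of $\log(\mathrm P_y(A)/\mathrm P_y(B))$ at the point $y_j=\log\alpha_j$. By (A.2), its entries sum to zero in each row. Lemma 8(a) gives $|a|^2\le8\Lambda$. The chain rule and the Dirichlet covariance formula give
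$$L=\frac1s\sum_j\frac{a_j\Theta_j}{\hat\Theta_j},\qquad\mathrm E[\Theta_jL]=\frac{a_j}{s(m_r+1)},\qquad s^2=\sum_r\sum_{j\in r}\frac{a_j^2}{\hat\Theta_j(m_r+1)} .\tag{A.4}$$
Put $\rho=\sqrt{\Lambda/\alpha}$, so that $\varepsilon=\rho^2/s$. Then $s^2\le|a|^2/\alpha\le8\rho^2$, and hence
$$\alpha^{-1/2}\le\rho\le3\varepsilon,\qquad s\le8\varepsilon.\tag{A.5}$$

From now on, assume $\varepsilon$ is smaller than a suitable absolute constant. Define
$$v_j=\frac{a_j}{s\alpha_j},\qquad\bar L=\sum_jv_jG_j,\qquad Q=\sum_jv_j^2G_j .$$
By (A.4),
$$\sum_j\alpha_jv_j=0,\qquad1\le\sum_j\alpha_jv_j^2\le1+\frac1\alpha,\qquad|v|^2\le\frac2\alpha,\qquad\mathrm E[\bar L\mid\Theta]=L.\tag{A.6}$$
Write $\partial_v=v\cdot\nabla$. The following random variable controls all the error terms:
$$T=1+|L|+|\bar L|+\sqrt{\frac{|N|}\varepsilon}+\sqrt{\frac{|Y-\bar L|}\varepsilon}+\frac{|U-1|+|V-1|+|\partial_vY-1|+|Q-1|}\varepsilon .$$

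**Lemma 9.** *For $2\le p\le c/\varepsilon^2$, we have $\|T\|_p\le C\sqrt p$.*

**Proof.** By (A.5), we may assume that $p\le\alpha$ and that $\sqrt p\,\rho$ is small.

The quantity $\ell$ of Lemma 8 is at most $\Lambda+\log(1/U)$, so $U\ell\le\Lambda(1+U)$. Hence, at every $y$,
$$|\nabla U|\le\sqrt{2\Lambda}\,(1+U),\qquad|\nabla^2U|\le C\Lambda(1+U).$$
Lemma 7 gives $\|U-1\|_p\le C\sqrt p\,\rho\,(2+\|U-1\|_p)$. As $U$ is bounded, we can absorb the last term and get $\|U-1\|_p\le C\sqrt p\,\varepsilon$. The same holds for $V$. It follows that
$$\|\nabla^2Y\|_p\le C\Lambda/s.\tag{A.7}$$

By (F4) and (A.6), $\|L\|_p\le\|\bar L\|_p\le C\sqrt p$ and $\|Q-1\|_p\le C\sqrt p\,\varepsilon$.

Integration by parts, the independence of the row totals from $\Theta$, and (A.4) give
$$\mathrm E[\partial_jY]=\mathrm E[(G_j-\alpha_j)Y]=m_r\,\mathrm E[\Theta_jL]=\frac{m_r}{m_r+1}\,\frac{a_j}s .$$
Multiplying by $v_j$ and summing shows that $\mathrm E[\partial_vY]=1$. So Lemma 7 and (A.7) give
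$$\|\partial_vY-1\|_p\le C\sqrt{p/\alpha}\;|v|\,\Lambda/s\le C\sqrt p\,\varepsilon .$$

Next, $\mathrm E[\partial_j\bar L]=a_j/s$, so $|\mathrm E\nabla(Y-\bar L)|\le|a|/(s\alpha)\le3\varepsilon$. The Hessian of $\bar L$ is diagonal, with entries $(a_j/s)(G_j/\alpha_j)$. Since $\|G_j/\alpha_j\|_p\le C$, its $L^p$ norm is at most $C|a|/s\le C\Lambda/s$. Also $\mathrm E[Y-\bar L]=0$. Two applications of Lemma 7 now give
$$\|Y-\bar L\|_p\le C\sqrt{p/\alpha}\,\big(3\varepsilon+C\sqrt{p/\alpha}\,\Lambda/s\big)\le Cp\varepsilon .$$
Finally, $N=\mathrm E[Y-\bar L\mid\Theta]$, so $\|N\|_p\le Cp\varepsilon$. Together these bounds prove the lemma. □

Let $\mu_y$ be the conditional law of $W$, given that the parameter vector lies on the line $y+\mathbb Rv$. The law of $W$ is then $\mathrm E\mu_y$. By (A.6), the position $t$ on the line has density proportional to $\exp(-\sum_jG_je^{tv_j})$, which is log-concave.

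**Lemma 10.** *There are absolute constants $C_1,c_1$ with the following property. Let $0<\eta\le c_1$ and $M=\eta/\varepsilon$, and let $\varepsilon$ be small enough in terms of $\eta$. If $T=T(y)\le M$, then*
$$\mu_y=\varphi(w)e^{R(w)}1_{|w|\le M}\,dw+\nu_y .$$
*Here $\nu_y$ is a nonnegative measure of mass at most $e^{-M^2/4}$. The function $R$ is holomorphic for $|w|\le c_1/\varepsilon$, is real for real $w$, and satisfies on that disc*
$$|R(w)|\le C_1\varepsilon(T+|w|)^3.\tag{A.8}$$

**Proof.** As $\varepsilon T\le c_1$, we have $U(y),V(y),Q(y)\in[1/2,3/2]$. So Lemma 8(c) applies to both $A$ and $B$ with $\ell\le2\Lambda$. Since $|v|^2\le2/\alpha$, the functions $U(y+tv)$ and $V(y+tv)$ are holomorphic and bounded by $C$ for $|t|\le c/\rho$.

By Cauchy's estimates, their first and second derivatives on half that disc are $O(\rho)$ and $O(\rho^2)$. Recall that $\rho^2/s=\varepsilon$ and $\rho\le3\varepsilon$. For complex $|t|\le c/\varepsilon$, the definition of $T$ therefore gives
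$$Y(y+tv)=\bar L+t+O\big(\varepsilon(T+|t|)^2\big),\qquad D(y+tv)=1+O\big(\varepsilon(T+|t|)\big),$$
and
$$\sum_jv_jG_je^{tv_j}=\bar L+tQ+O(|t|^2|v|Q)=\bar L+t+O\big(\varepsilon(T+|t|)^2\big).$$

Use the coordinate $x=\bar L+t$, and write $F(x)=W(y+tv)$ and $\Psi(x)=\sum_jG_je^{tv_j}$. Since $W=Y/D$ and $|\bar L|\le T$, both functions are holomorphic for $|x|\le c/\varepsilon$, with
$$|F(x)-x|+|\Psi'(x)-x|\le C\varepsilon(T+|x|)^2.\tag{A.9}$$

Shrink this disc by an absolute factor, and take $c_1$ small. Cauchy's estimate on the circle of radius $T+|x|$ about $x$ gives $|F'(x)-1|\le C\varepsilon(T+|x|)\le1/2$. Also $|F(0)|\le T$. For $|w|\le c_1/\varepsilon$, the map $x\mapsto w+x-F(x)$ is therefore a contraction of the smaller disc into itself. Its fixed point $x(w)$ is a holomorphic inverse of $F$. It is real and increasing for real $w$, and $|x(w)|\le2(T+|w|)$. Hence
$$|x(w)-w|\le C\varepsilon(T+|w|)^2,\qquad|x'(w)-1|\le C\varepsilon(T+|w|).\tag{A.10}$$

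Define
$$R_0(w)=\frac{w^2}2-\Psi(x(w))+\Psi(x(0))+\log\frac{x'(w)}{x'(0)} .$$
By (A.9) and (A.10), $|w-\Psi'(x(w))x'(w)|\le C\varepsilon(T+|w|)^2$. Integrating, we get $|R_0(w)|\le C\varepsilon(T+|w|)^3$.

The conditional law of $x$ is proportional to the measure with density $e^{\Psi(x(0))-\Psi(x)}/(\sqrt{2\pi}\,x'(0))$. The map $F$ carries the part of this measure on $[x(-M),x(M)]$ to $\varphi e^{R_0}1_{|w|\le M}\,dw$.

That part has mass $\exp(O(\varepsilon T^3))$. To see this, use $(T+|w|)^3\le4T^3+4|w|^3$ and
$$\int_{-M}^M\varphi(w)\,e^{\pm C\varepsilon|w|^3}dw=1+O(\varepsilon).\tag{A.11}$$
Eq. (A.11) holds because $C\varepsilon|w|^3\le w^2/4$ on this range and $1-\Phi(M)\le\varepsilon$.

At the endpoints $x(\pm M)$, the density is at most $C\exp(-M^2/2+C\eta M^2)$, and $\pm\Psi'\ge M/2\ge1$. Since $\Psi$ is convex on the whole real line, the same bound holds for the mass outside the interval. For small $c_1$ and $\varepsilon$, the ratio of the outside mass to the inside mass is thus at most $e^{-M^2/4}\le\varepsilon$.

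The total mass is therefore also $\exp(O(\varepsilon T^3))$. Subtracting its logarithm from $R_0$ gives $R$. The measure $\nu_y$ is the image under $F$ of the normalized outside part. □

## Appendix B. Proofs

**Proof of Theorem 2.** We may assume that $\varepsilon$ is below any given absolute constant. Apply Markov's inequality and Lemma 9, with $p$ a small multiple of $t^2$. This gives an absolute $c_2\in(0,1/4]$ such that, for all small enough $\eta$ and $M=\eta/\varepsilon$,
$$\Pr(T>t)\le Ce^{-2c_2t^2}\quad(0\le t\le M),\qquad\mathrm E[e^{c_2T^2};\,T\le M]\le C.\tag{B.1}$$
Below, $\eta$ is a fixed absolute constant, small in terms of $C_1,c_1,c_2$. Averaging Lemma 10 shows that the law of $W$ is $\pi(w)\,dw+\nu$, where
$$\pi(w)=\varphi(w)1_{|w|\le M}\,\mathrm E[e^{R(w)};\,T\le M],\qquad\nu\ge0,\qquad\nu(\mathbb R)\le Ce^{-c_2M^2}.\tag{B.2}$$

Write $\delta_k$ for any bound of the form $(C\sqrt k\,\varepsilon)^{k+1}$. Such a bound absorbs factors $C^k$. Also, $e^{-c/\varepsilon^2}\le\delta_k$ for every absolute $c>0$.

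*Step 1: a polynomial approximation exists.* Fix $y$ with $T\le M$, and write $R(w)=\sum_ib_iw^i$. Apply Cauchy's estimates to (A.8), on the circles of radius $T$ and $c_1/\varepsilon$:
$$|b_i|\le C\varepsilon T^{3-i}\quad(0\le i\le3),\qquad|b_i|\le(C\varepsilon)^{i-2}\quad(i\ge4).$$
For real $w$, put $J=T+|w|$ and
$$R(w,z)=z\sum_{i=0}^3b_iw^i+\sum_{i\ge4}z^{i-2}b_iw^i .$$
There is a constant $c_3$, depending only on $C_1,c_1,c_2$, such that for $|z|\le c_3/(\varepsilon J)$ the series converges and
$$|R(w,z)|\le C|z|\varepsilon J^3\le c_2J^2/4 .$$
We take $\eta\le c_3/4$.

Let $e_i(w)$ be the coefficient of $z^i$ in $e^{R(w,z)}$. For $i\ge1$, the coefficient of $z^i$ in $R(w,z)$ has degree at most $i+2\le3i$ in $w$. So $e_i$ is a polynomial of degree at most $3i$. Cauchy's estimate gives
$$|e_i(w)|\le e^{c_2J^2/4}(\varepsilon J/c_3)^i .$$

Put $\Pi_y=e_0+\dots+e_k$. If $|w|\le M$, then $\varepsilon J/c_3\le1/2$, and we bound $e^R-\Pi_y$ by summing over $i>k$. If $|w|>M$, then $\varepsilon J/\eta\ge1$, and we bound $\Pi_y$ term by term. In both cases,
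$$\big|e^{R(w)}1_{|w|\le M}-\Pi_y(w)\big|\le e^{c_2J^2/4}(C\varepsilon J)^{k+1}\le\delta_k\,e^{c_2(T^2+w^2)}.$$
The last step uses $J^{k+1}\le(C\sqrt k)^{k+1}e^{c_2J^2/4}$.

Let $\Pi=\mathrm E[\Pi_y;\,T\le M]$, a polynomial of degree at most $3k$. By (B.1),
$$|\pi(w)-\varphi(w)\Pi(w)|\le\delta_k\,e^{-w^2/4}\qquad\text{for all real }w.\tag{B.3}$$

*Step 2: its moments are close to the computed ones.* Put $\omega(w)=(1+|w|/\sqrt k)^{3k}$. Then $\omega(w)\le e^{3\sqrt k|w|}\le C^ke^{c_2|w|^2/2}$. Let $f$ be a polynomial with $|f|\le\omega$ on $\mathbb C$. Eqs. (B.2) and (B.3) give
$$\Big|\int f\varphi\Pi-\mathrm E\big[f(W);\,|W|\le M\big]\Big|\le\delta_k\int\omega(w)e^{-w^2/4}dw+\omega(M)\,\nu(\mathbb R)\le\delta_k.\tag{B.4}$$

At every $y$ we have $|L|\le T$, $|N|\le\varepsilon T^2$ and $|\Delta|\le\varepsilon T$. So $W_z$ is holomorphic and bounded by $3T$ for $|z|\le1/(2\varepsilon T)$. The Taylor coefficients of $f(W_z)$ thus satisfy
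$$|f_i|\le\omega(3T)(2\varepsilon T)^i .$$
If $3T\le M$, then $2\varepsilon T\le1/2$, $|W|\le M$, and $f(W)=\sum_if_i$. If $3T>M$, then $3\varepsilon T/\eta>1$ and $|f(W)|1_{|W|\le M}\le\omega(3T)$. In both cases,
$$\Big|f(W)1_{|W|\le M}-\sum_{i\le k}f_i\Big|\le\omega(3T)(C\varepsilon T)^{k+1}.$$
Take expectations, using Cauchy–Schwarz and Lemma 9 with $p=6k$ and $p=2k+2$. These values of $p$ are permitted because $C\sqrt k\,\varepsilon\le1$. We obtain
$$\big|\mathrm E[f(W);\,|W|\le M]-[f]_k\big|\le\delta_k.\tag{B.5}$$

*Step 3: part (a).* Let $h_i=\mathrm{He}_i/\sqrt{i!}$. We have $\mathrm{He}_i(w)=\mathrm E(w+\sqrt{-1}\,Z)^i$ for a standard Normal $Z$. Since $\|Z\|_i\le\sqrt i$ and $i!\ge(i/e)^i$,
$$|h_i(w)|\le e^{i/2}\big(1+|w|/\sqrt i\big)^i\le C^k\omega(w)\qquad(1\le i\le3k,\ w\in\mathbb C).$$
The second inequality holds because $(1+|w|/\sqrt i)^i$ increases with $i$. Hence (B.4) and (B.5) give $|\int h_i\varphi\Pi-[h_i]_k|\le\delta_k$ for $0\le i\le3k$. By orthonormality,
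$$\varphi\Pi-\psi_k=\varphi\sum_{i=0}^{3k}\Big(\int h_i\varphi\Pi-[h_i]_k\Big)h_i .$$
As $\int|h_i|\varphi\le1$, we get $\int|\varphi\Pi-\psi_k|\le\delta_k$. With (B.2) and (B.3), this proves (a).

*Step 4: part (b).* For $i=1,2$ we have $|w|^i\le k\,\omega(w)$, so (B.5) also holds for $f(w)=w^i$. On the remaining event $|W|>M$, use $|q-\hat q|\le1$ and $\Pr(|W|>M)\le\nu(\mathbb R)$.

*Step 5: part (c).* On $\{T\le M\}$ we have $4C_1\varepsilon T^3\le c_2T^2/2$, because $\eta$ is small. Thus (B.1) gives $\mathrm E[e^{\pm4C_1\varepsilon T^3};\,T\le M]=1+O(\varepsilon)$. By (A.8) and (B.2), for $|w|\le M$,
$$(1-C\varepsilon)\,e^{-4C_1\varepsilon|w|^3}\le\pi(w)/\varphi(w)\le(1+C\varepsilon)\,e^{4C_1\varepsilon|w|^3}.$$

Let $0\le x\le\sqrt{c_2}\,M/2$. Write $w=x+u$ with $u\ge0$, so that $w^3\le4x^3+4u^3$. Under the Normal law conditioned on $w>x$, the variable $u$ has density proportional to $e^{-xu-u^2/2}$. It is therefore stochastically smaller than $|Z|$. Since $16C_1\eta\le1/4$ and $M-x\ge M/2$, the argument for (A.11) gives
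$$\mathrm E\big[e^{\pm16C_1\varepsilon u^3};\,u\le M-x\big]=1+O(\varepsilon).$$
It follows that
$$\int_x^M\pi=(1-\Phi(x))\exp\big(O(\varepsilon(1+x^3))\big).$$
Finally, $1-\Phi(x)\ge ce^{-x^2}\ge ce^{-c_2M^2/4}$, so $\nu(\mathbb R)\le\varepsilon(1-\Phi(x))$. This proves the bound for $W$. The argument for $-W$ is identical. □

**Proof of Observation 3.** Let $j$ be the entry for the value $\mathbf h$ in row $\mathbf f$ of the query variable. Then $b\le\hat\Theta_j\le1-b$, and (A.2) gives
$$a_j=(1-\hat\Theta_j)\,\hat{\mathrm P}(\mathbf f\mid A)+\hat\Theta_j\,\hat{\mathrm P}(\mathbf f\mid B).$$
These $\kappa$ numbers sum to at least $2b$. The formula for $s^2$ in (A.4) holds without assuming $s>0$. With Cauchy–Schwarz, it gives $s^2\ge4b^2/(\kappa(m+1))$. Substitute this in Eq. (2). □

**Proof of Corollary 4.** Theorem 2(a) with $k=1$ gives the Normal statement, since $\frac12\int|\psi_1-\varphi|=\mathcal E(\gamma_3)$.

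The Beta model is $\mathrm{Be}(\beta\hat q,\beta(1-\hat q))$, where $\beta+1=1/(\hat q(1-\hat q)s^2)$. By (A.5), $\beta\ge1$. This model is itself the response of a one-node network, with the same $\hat q$, $\tilde\sigma$ and $s$. Its smallest Dirichlet parameter is at least $1/(2s^2)$. So its accuracy parameter is at most $2\lambda s\le16\lambda\varepsilon$.

In that network $N=\Delta=0$. Its first two coefficients in Eq. (4) vanish, and the third is the Beta skewness
$$2(1-2\hat q)s\,\frac{\beta+1}{\beta+2}=2(1-2\hat q)s+O(s^3).$$
Apply Theorem 2(a) with $k=1$ to both networks, and subtract. □

**Proof of Theorem 5.** Expand $\mathrm P_\Theta(A)^b\mathrm P_\Theta(\mathbf e)^{b'}$ as a sum over assignments to the copies. After multiplication by $e^{uL}$, each summand is a product of functions of single rows. By independence, its expectation is $\prod_r\mathrm E[e^{uL_r}\Theta^{(r)}]$.

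Each series $\mathrm E[e^{uL_r}]$ has constant term 1, so it is invertible. Factoring these series out leaves the product of the tables (6). Bucket elimination is valid over any commutative ring. Step C therefore produces $\mathrm E[e^{uL}U^bD^{b'}]$, as required.

It remains to count operations. For a row with law $\mathrm{Dir}(\beta)$, the Gamma representation gives
$$\mathrm E\Big[\Big(\sum_jg_j\Theta_j\Big)^a\Big]=\frac{a!}{(\sum_j\beta_j)_a}\times\text{the coefficient of }u^a\text{ in }\prod_j(1-ug_j)^{-\beta_j},$$
where $(x)_a=x(x+1)\cdots(x+a-1)$. Inserting a monomial $\prod_j\Theta_j^{n_j}$ in an expectation under $\mathrm{Dir}(\alpha_j)$ changes the parameters to $\beta_j=\alpha_j+n_j$. It also multiplies the result by $\prod_j(\alpha_j)_{n_j}/(m_r)_{\sum_j n_j}$.

We compute $\prod_{j\in r}(1-ug_j)^{-\alpha_j}$ once for each row. In (6), at most $k$ factors differ from 1, and their monomials have total degree at most $k$. Each table entry thus costs $O(k^{O(1)})$ further operations.

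The new tables have the same scopes as the original CPtables, and the new variables have at most $d^k$ values. So elimination takes $O(n\,d^{k(w^*+1)})$ ring operations, each of cost $O(k^2)$. There are $O(k^2)$ pairs $(b,b')$. Step A costs $O(n\,d^{w^*+1})$ by [24, Theorem 4 and its proof], plus the square root needed for $\tilde\sigma$. Passing from the moments (5) to the coefficients takes a number of operations polynomial in $k$. □

**Proof of Theorem 6.** For a signed measure $\mu$, let $\mathrm{dist}(\mu)$ be its distance, in the variation norm, from the space of measures $\varphi\Pi\,dw$ with $\deg\Pi\le3k$.

This distance is lower semicontinuous along vaguely convergent sequences with locally bounded variation. Indeed, if the distances stay bounded, then the nearly optimal polynomials are bounded in $L^1[-1,1]$. A subsequence of them converges coefficientwise, and the variation norm is itself lower semicontinuous.

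Fix $\tau>0$, and let $n\to\infty$ in Eq. (7) with $2\alpha+1=n/\tau^2$. Then $\Lambda\to\infty$ and $\varepsilon\to\tau\log4$. Each $\log(2\Theta_i)$ has mean asymptotic to $-1/(4\alpha)$, variance asymptotic to $1/(2\alpha)$, and fourth central moment $O(\alpha^{-2})$. By Lyapunov's theorem, $W$ converges in distribution to $(e^{\tau Z-\tau^2/2}-1)/\tau$.

For $w>-1/\tau$, this limit has distribution function $\Phi(\zeta(w))$ and density $p_\tau(w)=\varphi(\zeta(w))/(1+\tau w)$, where
$$\zeta(w)=\frac{\log(1+\tau w)}\tau+\frac\tau2 .$$
In $\log(p_\tau/\varphi)$, the coefficient of $\tau$ is $(w^3-3w)/2$, and the coefficient of $\tau^i$ has degree at most $i+2$. Hence $p_\tau=\varphi\sum_i\tau^i\Pi_i$ on any compact set, for small $\tau$. Here $\Pi_i$ has degree $3i$ and leading coefficient $1/(2^ii!)$.

As $\tau\to0$, the functions $\tau^{-k-1}(p_\tau-\varphi\sum_{i\le k}\tau^i\Pi_i)$ converge locally uniformly to $\varphi\Pi_{k+1}$. Semicontinuity gives
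$$\liminf_{\tau\to0}\tau^{-k-1}\,\mathrm{dist}(p_\tau)\ge\mathrm{dist}(\varphi\Pi_{k+1}).$$

For a polynomial $f$ of degree $i$, Gaussian hypercontractivity [20] states that $\|f\|_4\le3^{i/2}\|f\|_2$ under $\varphi$. By Hölder's inequality, $\|f\|_1\ge3^{-i}\|f\|_2$. The Hermite expansion shows that $\|f\|_2$ is at least $\sqrt{i!}$ times the absolute value of the leading coefficient. Therefore
$$\mathrm{dist}(\varphi\Pi_{k+1})\ge\frac{\sqrt{(3k+3)!}}{54^{k+1}(k+1)!}\ge\frac{\sqrt{(k+1)!}}{54^{k+1}}\ge(c\sqrt k)^{k+1}.$$
Choose $\tau$ small and then $n$ large, and use semicontinuity once more. The supremum over $S$ is at least half the variation norm, so the first claim follows.

For the second claim, let $x=u(\tau\log4)^{-1/3}$. As $\tau\to0$, we have $\zeta(x)=x-\tau x^2/2+O_u(\tau)$. Consequently
$$\frac{1-\Phi(\zeta(x))}{1-\Phi(x)}\longrightarrow\exp\Big(\frac{u^3}{2\log4}\Big)>1 .$$
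Taking $n$ large enough for each $\tau$ gives the required sequence. □

## References

[1] R. Adamczak, W. Bednorz, P. Wolff, Moment estimates implied by modified log-Sobolev inequalities, ESAIM Probab. Stat. 21 (2017).

[2] R.N. Bhattacharya, J.K. Ghosh, On the validity of the formal Edgeworth expansion, Ann. Statist. 6 (1978).

[3] S. Bobkov, M. Ledoux, Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution, Probab. Theory Related Fields 107 (1997).

[4] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[5] I. Castillo, J. Rousseau, A Bernstein–von Mises theorem for smooth functionals in semiparametric models, Ann. Statist. 43 (2015).

[6] F. Cerutti, L.M. Kaplan, A. Kimmig, M. Şensoy, Handling epistemic and aleatory uncertainties in probabilistic circuits, arXiv:2102.10865, 2021.

[7] S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, Probab. Theory Related Fields 143 (2009).

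[8] Yu.A. Davydov, M.A. Lifshits, N.V. Smorodina, Local Properties of Distributions of Stochastic Functionals, American Mathematical Society, 1998.

[9] R. Dechter, Bucket elimination: A unifying framework for probabilistic inference, in: Learning in Graphical Models, 1998.

[10] P.M. Hooper, Exact distribution theory for belief net responses, Bayesian Anal. 3 (2008) 615–624.

[11] P. Hooper, Y. Abbasi-Yadkori, R. Greiner, B. Hoehn, Improved mean and variance approximations for belief net responses via network doubling, in: Uncertainty in Artificial Intelligence, 2009; arXiv:1205.2642.

[12] R. Impagliazzo, C. Moore, A. Russell, An entropic proof of Chang's inequality, SIAM J. Discrete Math. 28 (2014).

[13] R.A. Johnson, Asymptotic expansions associated with posterior distributions, Ann. Math. Statist. 41 (1970).

[14] Anya Katsevich, The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction, arXiv:2306.07262, 2023.

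[15] Alexander Katsevich, Anya Katsevich, High-dimensional Laplace asymptotics up to the concentration threshold, arXiv:2602.23151, 2026.

[16] G. Kleiter, Propagating imprecise probabilities in Bayesian networks, Artificial Intelligence 88 (1996).

[17] P. Mansanarez, Edgeworth expansion on sums of Wiener chaos, arXiv:2611.19528, 2026.

[18] P. Mansanarez, G. Poly, Y. Swan, Edgeworth expansion on Wiener chaos, arXiv:2510.14002, 2025.

[19] K. Nakamura, M. Nishino, N. Yasuda, Variance computation for weighted model counting with knowledge compilation approach, arXiv:2601.03523, 2026.

[20] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[21] G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis, Lecture Notes in Mathematics 1206, Springer, 1986.

[22] E. Rio, Moment inequalities for sums of dependent random variables under projective conditions, J. Theoret. Probab. 22 (2009).

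[23] P. Rosa, Semiparametric Bernstein–von Mises theorems from Stein's method, arXiv:2609.37939, 2026.

[24] T. Van Allen, A. Singh, R. Greiner, P. Hooper, Quantifying the uncertainty of a belief net response: Bayesian error-bars for belief net inference, Artificial Intelligence 172 (2008) 483–513.
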